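# Markov-Bandit Games with a Switching Budget: Two Objectives Are Easy, Three Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Markov-Bandit game, an agent controls a Markov decision process with several reward functions, and an opponent decides once which of them counts. An opponent who may decide anew at every step gives a Markov game. Both games can be solved by linear programming. We study the games in between, where the opponent may change its decision at most $m$ times, unseen by the agent, and find a sharp division between two and three objectives. For two objectives, the game reduces exactly to a fully observed game with three additional real coordinates, whatever the budget. This yields a convergent $Q$-learning algorithm for approximating the value, and a near-optimal policy computable in polynomial time. For three objectives, approximating the value is PSPACE-complete. The same holds for one switch and an unrestricted number of objectives. We also determine the worst-case error of replacing the opponent by a Lagrange multiplier of total variation $m$. It is at most $1/m$ for two objectives, and $\Theta(1/\sqrt m)$ for any larger number, with universal constants.

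## 1 Introduction

### 1.1 Motivation

Gattami, Bai and Aggarwal (2019) express a multi-objective Markov decision process (MDP) as the zero-sum game

$$
\max_\pi\min_{j\in[J]}\mathbf E\Big(\sum_{k=0}^\infty\gamma^k r^j(s_k,a_k)\Big),
$$

which they call a Markov-Bandit game. They stress two features of the opponent. Its action stays constant in time, unlike in a Markov game. It also chooses from a finite set, unlike a Lagrange multiplier.

We ask what happens when this opponent may change its mind a limited number of times.

**Example 1 (Service agreement).** A server is rated on either delay or throughput. The customer watches the queue and may change the criterion at most $m$ times without notice. For $m=0$, the server can compensate for poor delay in one period, or in one scenario, by good delay in another. A customer with a few switches can single out the poor periods. The server must now perform well on every objective spliced together from $m+1$ pieces of the original ones.

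Three questions arise. Does this game have a tractable Bellman equation? Can the finite opponent be replaced by a multiplier? Do stationary policies still suffice?

### 1.2 Previous Work

For $m=0$, the game is a linear program in occupation measures (Altman, 1999). For $m=\infty$, it is a Markov game (Shapley, 1953; Littman, 1994) in which one player controls the transitions, and is again a linear program (Parthasarathy and Raghavan, 1981). Stationary policies are optimal in both cases. We take the formulation of Gattami et al. as our starting point, but do not use their convergence theorems.

The closest model with a budget is that of Mannor, Mebel and Xu (2012), where the parameters of an MDP deviate a bounded number of times. In their adaptive model the agent observes the deviations, so the remaining budget can be added to the state. Here it is hidden. In games with switching costs, changes are priced and observed (Lipman and Wang, 2000). In multi-environment models, the hidden choice is made only once (Bordais and Raskin, 2026; Bovy et al., 2026).

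Our game is a one-sided partially observable stochastic game (Horák et al., 2023). The general method for such games uses beliefs over the $J(m+1)$ hidden states of the opponent, and a grid of these beliefs has size exponential in $m$. PSPACE-hardness is known for multi-objective stochastic games with unboundedly many objectives and an opponent who controls transitions (Chen et al., 2013).

Several of our tools have precedents:

- Rounding with one common random shift is classical (Bertsimas, Teo and Vohra, 1999).
- Multipliers as state variables appear in Marcet and Marimon (2019).
- Policies that carry a promised payoff appear in Abreu, Pearce and Stacchetti (1990), De Meyer (1996), and Zhang, Cheng and Conitzer (2022).
- A moving distribution can be tracked with an *expected* number of switches equal to its total variation (Blum and Burch, 2000).

Hard switching budgets have been studied in regret minimization (Altschuler and Talwar, 2018). A square-root loss from enforcing a budget surely also occurs in online allocation (Alaei, 2014).

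### 1.3 Contributions

For two objectives, we remove the exponential dependence on the budget. For three, we show that no polynomial-time method exists unless P = PSPACE. The same division appears in the accuracy of the multiplier relaxation.

| | $J=2$ | Any $J\ge3$ |
|---|---|---|
| Approximating the value, with $m$ and the precision as inputs | polynomial time | PSPACE-complete |
| Worst-case error of the multiplier relaxation | at most $1/m$ | between $1/(64\sqrt m)$ and $4/\sqrt m$ |

The last upper bound is independent of the numbers of states, actions and objectives, and of the discount factor. It gives a polynomial-time algorithm whenever the number of objectives and the precision are fixed. We also show that stationary policies fail already with two objectives and one switch.

### 1.4 Notation

| | |
|---|---|
| $[J]$ | $\{1,\dots,J\}$ |
| $\Delta_J$ | The probability vectors on $[J]$ |
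| $\mathrm{TV}$ | Total variation distance, half the $\ell_1$ distance |
| $H$ | The effective horizon $1/(1-\gamma)$ |
| $h_k$ | The history $(s_0,a_0,\dots,s_k)$ |
| $s_+,\ h_+$ | The next state and the next history |

### 1.5 Outline

Section 2 defines the game. Section 3 treats two objectives, and Section 4 treats any number. Section 5 works out two examples, and Section 6 concludes. The longer proofs are in the Appendix.

## 2 Problem Formulation

Let $(S,A,P)$ be a finite MDP with initial state $s_0$ and discount factor $\gamma\in(0,1)$. The available actions may depend on the state.

**Assumption 1.** The rewards $r^1,\dots,r^J$ take values in $[0,1]$.

A *policy* $\pi$ maps histories to distributions over actions. A *strategy* $\sigma$ of the opponent maps histories to $[J]$, and we write $o_k=\sigma(h_k)$. The choice $o_k$ does not affect the transitions and is not shown to the agent. A *switch* is an index $k\ge1$ with $o_k\ne o_{k-1}$. Let $\Sigma_m$ be the set of strategies with at most $m$ switches on every path.

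**Definition 1 (Game with budget $m$).** The payoff and the value are

$$
\mathcal L(\pi,\sigma)=(1-\gamma)\,\mathbf E\Big(\sum_{k=0}^\infty\gamma^kr^{o_k}(s_k,a_k)\Big),
\qquad
v_m=\sup_\pi\inf_{\sigma\in\Sigma_m}\mathcal L(\pi,\sigma).
$$

Thus $v_0$ is the normalized value of the Markov-Bandit game, and $v_\infty$ is that of the Markov game. Randomizing over $\Sigma_m$ does not lower the infimum.

**Definition 2 (Multiplier relaxation).** A *multiplier strategy* $\lambda$ maps histories to $\Delta_J$. Its payoff $\mathcal L(\pi,\lambda)$ uses the reward $\sum_j\lambda_k(j)r^j(s_k,a_k)$, where $\lambda_k=\lambda(h_k)$. We write $\hat v_B$ for the value when $\sum_{k\ge1}\mathrm{TV}(\lambda_{k-1},\lambda_k)\le B$ on every path.

Clearly $\hat v_m\le v_m$.

In computational statements all data are rational. *Polynomial time* means time polynomial in their bit size, in $H$, and in $1/\varepsilon$, where $\varepsilon$ is the precision. We use three elementary facts.

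**(F1) Large budgets.** Freezing a strategy after step $T$ leaves at most $T$ switches and changes every payoff by at most $\gamma^T$. At a cost of $\varepsilon$, we may therefore assume $m\le\lceil H\ln(1/\varepsilon)\rceil$.

**(F2) Model error.** Changing each transition law by at most $\zeta$ in total variation changes every payoff by at most $\zeta H$. This follows by coupling the two processes.

**(F3) Finite horizons.** Consider a process that stops within $T$ steps and has undiscounted rewards in $[-c,c]$. Add the time to the state, set $\gamma=1-1/(2T)$, and multiply the rewards at time $k$ by $\gamma^{-k}\le2$. Then map $[-2c,2c]$ affinely onto $[0,1]$. The result fits Definition 1, with all payoff differences divided by $8cT$.

## 3 Reinforcement Learning with Two Objectives

### 3.1 The Bellman Equation

Let $J=2$ and $m<\infty$. We describe the opponent by a point $z=(\theta,u,d)$. For a pure strategy, $\theta$ indicates whether it starts with objective 1. The counter $u$ is $\theta$ plus the number of switches to objective 1, and $d$ is the number of switches to objective 2.

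Let $Z$ be the polytope defined by $0\le\theta\le1$, $\ 0\le d\le u\le d+1$, and

$$
\begin{cases}
u\le l+\theta,\quad d\le l & \text{if } m=2l,\\
u\le l+1,\quad d\le l+\theta & \text{if } m=2l+1.
\end{cases}
\tag{1}
$$

The starting points form the segment $Z^0=\{(\theta,\theta,0):0\le\theta\le1\}$. A move $z\to z'$ within $Z$ is allowed when $\theta'=\theta$, $u'\ge u$ and $d'\ge d$. The reward is

$$
R(s,a,z)=(u-d)\,r^1(s,a)+(1-u+d)\,r^2(s,a).
$$

A *plan* $\mathbf z$ assigns a point of $Z$ to every history, starting in $Z^0$ and making allowed moves.

Let $Z_N$ consist of the points of $Z$ whose coordinates are multiples of $1/N$. It has $O((m+1)N^3)$ elements. On this set, consider the equation

$$
Q(s,a,z)=(1-\gamma)R(s,a,z)+\gamma\sum_{s_+}P(s,a,s_+)\min_{z':\,z\to z'}\ \max_{a'}Q(s_+,a',z').
\tag{2}
$$

**Algorithm 1 ($Q$-learning with a switching budget).**

1. Set $Q_0=0$.
2. At step $k$, choose $a_k$ by any exploration rule. Observe both rewards and $s_{k+1}$.
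3. For every $z\in Z_N$, set
$$
\begin{aligned}
y_k(z)&=(1-\gamma)R(s_k,a_k,z)+\gamma\min_{z'\in Z_N:\,z\to z'}\max_{a'}Q_k(s_{k+1},a',z'),\\
Q_{k+1}(s_k,a_k,z)&=(1-\alpha_k)Q_k(s_k,a_k,z)+\alpha_k y_k(z).
\end{aligned}
$$
Leave the other entries unchanged.

**Theorem 1.** *Let $J=2$.*

*(a) $v_m=\min_{\mathbf z}\sup_\pi\mathcal L(\pi,\mathbf z)$, where the minimum is over plans.*

*(b) Equation (2) has a unique solution $Q^\star$, and*

$$
v_m\le\min_{z\in Z^0\cap Z_N}\max_aQ^\star(s_0,a,z)\le v_m+\frac1N.
$$

*(c) Suppose that $\alpha_k\in[0,1]$ is chosen before $s_{k+1}$ is seen. Suppose also that, almost surely, $\sum\alpha_k=\infty$ and $\sum\alpha_k^2<\infty$ over the visits to each state-action pair. Then $Q_k\to Q^\star$ with probability 1.*

### 3.2 Near-Optimal Policies

Algorithm 1 approximates the value without a model. The agent cannot simply act greedily with respect to $Q^\star$, since it does not see $z$. Instead, it can carry an affine function of $z$ that promises a payoff for each possible position of the opponent.

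**Theorem 2.** *Let $J=2$ and let the model be given. For every $m$, there is a policy $\pi$ with $\inf_{\sigma\in\Sigma_m}\mathcal L(\pi,\sigma)\ge v_m-\varepsilon$ that runs in polynomial time per step after polynomial preprocessing. Its memory of the past consists of four rational numbers of polynomial length.*

By (F2), the same construction can be applied to an estimated transition law.

## 4 Three or More Objectives

### 4.1 Finite Opponents and Lagrange Multipliers

A multiplier strategy only has to respect the budget on average over the opponent's private randomness. The next theorem measures how much this is worth.

**Theorem 3.** *For every game and all integers $B,D\ge0$,*

$$
v_{B+D+1}\le\hat v_B+\frac3{D+3}.
\tag{3}
$$

*Moreover, the following hold for every $m\ge1$.*

*(a) Every game satisfies $0\le v_m-\hat v_m\le4/\sqrt m$.*

*(b) For every $J\ge3$, some game satisfies $v_m-\hat v_m\ge1/(64\sqrt m)$.*

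*(c) If $J=2$, then $v_m-\hat v_m\le1/m$.*

### 4.2 Computational Complexity

In the *value problem*, we are given a game, a budget $m$, a threshold $t$ and a precision $\varepsilon$, with $\lceil H\rceil$ and $\lceil1/\varepsilon\rceil$ written in unary. The task is to distinguish $v_m\ge t$ from $v_m\le t-\varepsilon$.

**Theorem 4.** *The value problem is in PSPACE. It is*

*(a) solvable in polynomial time if $J=2$, if $J$ and $m$ are fixed, or if $J$ and $\varepsilon$ are fixed;*

*(b) PSPACE-complete for every fixed $J\ge3$;*

*(c) PSPACE-complete for every fixed $m$ with $1\le m<\infty$.*

By (F2), the hardness persists when all transition probabilities are positive. It therefore holds under the unichain assumption of Gattami et al.

The third objective matters because it allows all-or-nothing opportunities that cost a prescribed number of switches. The opponent's remaining budget can then record, unseen, which opportunity it took.

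## 5 Examples

### 5.1 One Switch Requires Memory

Take a CNF formula in which each clause has only positive or only negative literals. From $s_0$, the process moves to a uniformly random clause. The agent selects a variable of that clause and moves to the state of that variable. There it selects $b\in\{0,1\}$, and the process stops. We use the following undiscounted rewards, as permitted by (F3).

| | $s_0$ | Positive clause | Negative clause | Variable |
|---|---|---|---|---|
| $r^1$ | $3$ | $-2$ | $3$ | $2+b$ |
| $r^2$ | $0$ | $3$ | $0$ | $1-b$ |

Let $m=1$. On a positive clause, the objective sequence $(2,1,1)$ yields $b$. On a negative clause, $(2,2,2)$ yields $1-b$. On either branch, every other sequence with at most one switch yields at least 1. The opponent can implement these two sequences together. Hence the agent's guarantee is the probability that $b$ satisfies the clause drawn.

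A policy that remembers the clause obtains 1. No state is visited twice, so a stationary policy is a mixture of deterministic stationary ones. The best stationary guarantee is therefore the largest fraction of clauses that one assignment satisfies. Satisfiability of these formulas is NP-complete (Garey and Johnson, 1979), which proves the following.

**Proposition 1.** *If the agent is restricted to stationary policies, the value problem is NP-hard for $J=2$ and $m=1$.*

For the formula $x\wedge\neg x$, the undiscounted values for $m=0$, $m=1$ and $m\ge2$ are $5/2$, $1$ and $0$. Always choosing $b=0$ is optimal in both the Markov-Bandit game and the Markov game. Against one switch it obtains only $1/2$.

### 5.2 A Three-Objective Process

This example proves Theorem 3(b). It adapts the random request sequence used in lower bounds for paging (Fiat et al., 1991).

There is one action. At times $k=0,\dots,2m$, the state consists of the time and a label $x_k\in\{1,2,3\}$. The next label is uniform on the other two. Let $r^j=1$ if $j=x_k$, and $r^j=0$ otherwise. All later rewards vanish. Set $\gamma=1-1/(2m)$.

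A multiplier that is uniform on the two labels other than $x_k$ moves by $1/2$ per step and pays nothing. Hence $\hat v_m=0$.

Now fix $\sigma\in\Sigma_m$, and let $L$ count the times $k\le2m$ with $o_k=x_k$. Put $o_k'=o_k$ if $o_k\ne x_k$. Otherwise let $o_k'$ be the smallest label different from $x_k$. Then

$$
X=\#\{k<2m:x_{k+1}=o_k'\}
$$

is binomial with parameters $2m$ and $1/2$. For each $k$ counted by $X$, the opponent pays at time $k$, pays at time $k+1$, or switches at time $k+1$. Thus $X\le m+2L$, and

$$
\mathbf E(L)\ge\frac12\mathbf E\big((X-m)^+\big)=\frac m4\binom{2m}m4^{-m}\ge\frac{\sqrt m}8.
$$

Each time $k\le2m$ has weight $(1-\gamma)\gamma^k\ge1/(8m)$. Therefore $v_m\ge1/(64\sqrt m)$. Duplicating an objective changes neither value, which covers every $J\ge3$.

## 6 Conclusions

A switching budget connects Markov-Bandit games to Markov games. With two objectives, every intermediate game can be approximated in polynomial time, although good policies may need memory. With three, approximation is PSPACE-complete, and the worst-case error of the multiplier relaxation is of order $1/\sqrt m$.

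We leave open the exact computation of $v_m$ for two objectives. It would also be useful to learn the policy of Theorem 2 without estimating the transition law.

## Appendix A. Proof of Theorem 1

We begin with a lemma that is also needed for larger $J$.

Let $Z$ be any polytope with an affine map into $\Delta_J$, and let $R(s,a,z)$ be the corresponding weighted reward. Let $Z^0\subseteq Z$ be a nonempty polytope. Suppose that the allowed moves form a polytope in $Z\times Z$ containing the diagonal. Plans are defined as in Section 3.1.

For $z\in Z$, let $F^\star(s,z)=\min_{\mathbf z}\sup_\pi\mathcal L(\pi,\mathbf z)$, where the process starts at $s$ and the plan starts at $z$. For a finite set $Y\subseteq Z$, define $F_Y$ in the same way, using plans with values in $Y$.

**Lemma 1.**

*(i) $\sup_\pi\min_{\mathbf z}\mathcal L(\pi,\mathbf z)=\min_{z\in Z^0}F^\star(s_0,z)$.*

*(ii) Equation (2), posed on $Y$, has a unique solution $Q$, and $F_Y(s,z)=\max_aQ(s,a,z)$.*

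*(iii) $F^\star(s,\cdot)$ is convex. For any allowed moves $z\to z_{a,s_+}$,*

$$
F^\star(s,z)\le\max_a\Big[(1-\gamma)R(s,a,z)+\gamma\sum_{s_+}P(s,a,s_+)F^\star(s_+,z_{a,s_+})\Big].
$$

**Proof.** (i) The plans form a compact convex set in the product topology. Represent a policy by the probabilities it gives to history-action pairs. These arrays form a convex set, defined by nonnegativity and linear flow equations. The payoff is affine in each argument. It is continuous, because there are finitely many histories of each length and the discounted tails are uniformly small. The minimax theorem of Sion (1958) applies to a continuous biaffine function on two convex sets, one of them compact, and gives (i).

(ii) The right side of (2) is a $\gamma$-contraction in the maximum norm. By telescoping, the plan that always chooses a minimizer in (2) holds every policy to at most $\max_aQ(s,a,z)$. Conversely, against any fixed plan the agent can compute its current point from the history. Acting greedily then secures at least this amount.

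(iii) Convexity follows by averaging plans. For the inequality, move to $z_{a,s_+}$ after seeing $(a,s_+)$, and continue with an optimal plan. ∎

**Proof of Theorem 1.** Return to the polytope (1).

*Integer plans correspond to strategies in $\Sigma_m$.* In an integer plan, $u-d\in\{0,1\}$ specifies an objective. Each switch raises $u+d$ by at least 1. This sum starts at $\theta$ and is at most $m+\theta$, so there are at most $m$ switches.

Conversely, the counters of a strategy in $\Sigma_m$ satisfy $u-d\in\{0,1\}$ and $u+d\le m+\theta$. Hence $u\le\lceil(m+\theta)/2\rceil$ and $d\le\lfloor(m+\theta)/2\rfloor$. For $\theta\in\{0,1\}$, these are the bounds (1).

*Rounding.* For $\xi\in[0,1)$, apply

$$
t\mapsto\lfloor Nt+\xi\rfloor/N
\tag{4}
$$

to every coordinate of a plan. This map is nondecreasing, fixes integers, and commutes with adding integers. Every condition defining $Z$, $Z^0$ and the moves compares a coordinate with an integer, or with another coordinate plus an integer. The result is therefore a plan in $Z_N$.

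All rounding errors lie in $((\xi-1)/N,\ \xi/N]$, so $u-d$ changes by less than $1/N$. If $\xi$ is uniform, the rounded value of $t$ has mean $t$.

(a) Take $N=1$. The law of the history does not depend on the opponent, so $\mathcal L(\pi,\mathbf z)$ is an average of payoffs of integer plans. Thus, for every $\pi$,

$$
\min_{\mathbf z}\mathcal L(\pi,\mathbf z)=\inf_{\sigma\in\Sigma_m}\mathcal L(\pi,\sigma).
\tag{5}
$$

Now apply Lemma 1(i).

(b) Restricting plans to $Z_N$ cannot lower the minimum in (a). Rounding an optimal plan changes its payoff against every policy by at most $1/N$. Lemma 1(ii) completes the argument.

(c) We use Proposition 4.4 of Bertsekas and Tsitsiklis (1996). Under the stated step-size conditions, asynchronous stochastic approximation of a maximum-norm contraction converges almost surely to its fixed point, provided that the noise has conditional mean zero and conditional variance at most $C(1+\|Q_k\|_\infty^2)$. Here the conditional mean of $y_k(z)$ is the right side of (2) evaluated at $Q_k$. The deviation from that mean is at most $2\|Q_k\|_\infty$. ∎

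## Appendix B. Proof of Theorem 2

By (F1), after halving $\varepsilon$, we may assume that $m$ is polynomially bounded. Let $N=\lceil4H/\varepsilon\rceil$.

*Preprocessing.* Iterate (2) from $Q\equiv1$ for $\lceil H\ln N\rceil$ steps, and maximize over actions. This gives a table $F$ with $F_{Z_N}\le F\le F_{Z_N}+1/N$.

By (4), $Z$ is the convex hull of $Z_N$. Let $G(s,\cdot)$ be the largest convex function on $Z$ that is at most $F(s,\cdot)$ on $Z_N$. We claim that

$$
F^\star\le G\le F^\star+2/N.
\tag{6}
$$

The first inequality holds because $F^\star$ is convex and is at most $F$ on $Z_N$. For the second, let $z^\xi$ be the rounding (4) of $z$. Rounding an optimal plan from $z$ gives $F(s,z^\xi)\le F^\star(s,z)+2/N$. Since $z=\mathbf E(z^\xi)$, convexity of $G$ gives (6).

Each $G(s,\cdot)$ is the maximum of finitely many affine pieces, given by the lower faces of a rational polytope. By Cramer's rule, their coefficients can be bounded by a computable number $C$ of polynomial length. Call an affine function $g$ a *promise at $s$* if $g\le G(s,\cdot)$ on $Z$. Equivalently, $g\le F(s,\cdot)$ on $Z_N$.

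**Lemma 2.** *For every promise $g$ at $s$, there are a distribution $p$ over actions and promises $g_{a,s_+}$ at $s_+$, with coefficients bounded by $C$, such that every $z\in Z_1$ satisfies*

$$
g(z)-\frac2N\le\sum_ap(a)\Big[(1-\gamma)R(s,a,z)+\gamma\sum_{s_+}P(s,a,s_+)\min_{z'\in Z_1:\,z\to z'}g_{a,s_+}(z')\Big].
\tag{7}
$$

**Proof.** Consider the polytope of tuples $(z,(z_{a,s_+}))$ with $z\to z_{a,s_+}$ for all $a,s_+$. By Lemma 1(iii) and (6), every such tuple satisfies

$$
g(z)-\frac2N\le\max_a\Big[(1-\gamma)R(s,a,z)+\gamma\sum_{s_+}P(s,a,s_+)G(s_+,z_{a,s_+})\Big].
$$

The right side is a maximum of finitely many affine functions, each indexed by an action and one piece of $G(s_+,\cdot)$ for every $s_+$. By the minimax theorem, a single mixture of these functions dominates the left side on the whole polytope.

Let $p$ be the law of the action in this mixture. Let $g_{a,s_+}$ be the conditional mean of the piece for $s_+$ given $a$, or any piece if $p(a)=0$. Minimizing over each $z_{a,s_+}$ gives (7). ∎

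The objects in Lemma 2 can be found by a linear program of polynomial size. Its variables are $p$, the coefficients of $\tilde g_{a,s_+}=p(a)g_{a,s_+}$, and one variable for each minimum in (7). We require $\tilde g_{a,s_+}\le p(a)F(s_+,\cdot)$ on $Z_N$, and bound its coefficients in absolute value by $Cp(a)$.

After each step, round the four coefficients of the new promise down to multiples of $1/(4(m+1)N)$. All coordinates of $Z$ lie in $[0,m+1]$. The result is therefore still a promise, has dropped by at most $1/N$, and has polynomial length.

*The policy.* By Theorem 1(a) and (6), $G(s_0,\cdot)\ge v_m$ on $Z^0$. By the minimax theorem, some mixture of its pieces is at least $v_m$ throughout $Z^0$. We find a promise with this property by maximizing its smaller value at the two ends of $Z^0$, which is a linear program. Round it to obtain $g_0$.

At time $k$, apply Lemma 2 to $g_k$ and draw $a_k$ from $p$. Let $g_{k+1}$ be the rounding of $g_{a_k,s_{k+1}}$.

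Any $\sigma\in\Sigma_m$ gives an integer plan $(z_k)$. By (7),

$$
g_k(z_k)\le\mathbf E\big((1-\gamma)r^{o_k}(s_k,a_k)+\gamma g_{k+1}(z_{k+1})\mid h_k\big)+3/N.
$$

All promises are at most 1. Summing with weights $\gamma^k$ gives

$$
\mathcal L(\pi,\sigma)\ge g_0(z_0)-\frac{3H}N\ge v_m-\frac{4H}N\ge v_m-\varepsilon.\qquad∎
$$

## Appendix C. Proof of Theorem 3

The proof of (3) averages the opponent's optimal payoff over a window of $D$ budgets. Two correction terms, of total width 3, absorb the effect of the edges of the window.

Fix a policy $\pi$. Let $V(h,j,l)\in[0,1]$ be the infimum of the normalized continuation payoff from $h$ when the opponent holds objective $j$ and has $l$ switches left. It may use a switch immediately. If $h$ ends in $s$, put $\rho(h,j)=\sum_a\pi(a\mid h)r^j(s,a)$. Then

$$
V(h,j,l)\le(1-\gamma)\rho(h,j)+\gamma\,\mathbf E\big(V(h_+,j,l)\mid h\big),
\tag{8}
$$

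because the opponent may keep $j$ for one step. Also $V(h,j,l+1)\le V(h,j',l)$ for all $j,j'$, because one extra switch suffices to imitate an opponent who holds $j'$.

For real $y\ge0$, set $V(h,j,y)=V(h,j,\lfloor y\rfloor)$ and $\psi(h,y)=\max_jV(h,j,y)$. Then $\psi$ is nonincreasing in $y$, and

$$
\psi(h,y+1)\le V(h,j,y)\le\psi(h,y),
\tag{9}
$$

$$
\psi(h,y)\le1-\gamma+\gamma\,\mathbf E\big(\psi(h_+,y)\mid h\big).
\tag{10}
$$

For $\lambda\in\Delta_J$ and $x\ge0$, define

$$
\Psi(h,\lambda,x)=\sum_j\lambda(j)\int_x^{x+D}V(h,j,y)\,dy+\int_x^{x+1}\psi(h,y)\,dy+\int_{x+D}^{x+D+2}\psi(h,y)\,dy.
$$

**Lemma 3.** *If $\delta=\mathrm{TV}(\lambda,\lambda')\le x$, then $\Psi(h,\lambda,x)\le\Psi(h,\lambda',x-\delta)$.*

**Proof.** We omit $h$. By (9), the integrals $\int_x^{x+D}V(j,y)\,dy$ for two objectives differ by at most

$$
\int_x^{x+D}\big(\psi(y)-\psi(y+1)\big)\,dy
=\int_x^{x+1}\psi-\int_{x+D}^{x+D+1}\psi
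\le\psi(x)-\psi(x+D+1).
$$

Call the last quantity $\kappa$. It follows that $\Psi(\lambda,x)-\Psi(\lambda',x)\le\delta\kappa$.

Next, $\Psi(\lambda',x-\delta)-\Psi(\lambda',x)$ is the integral over $y\in[x-\delta,x]$ of

$$
\sum_j\lambda'(j)\big(V(j,y)-V(j,y+D)\big)+\big(\psi(y)-\psi(y+1)\big)+\big(\psi(y+D)-\psi(y+D+2)\big).
$$

By (9), the first term is at least $\psi(y+1)-\psi(y+D)$. The integrand is therefore at least $\psi(y)-\psi(y+D+2)$. Since $x-1\le y\le x$, this is at least $\kappa$. The integral is at least $\delta\kappa$, which proves the lemma. ∎

**Proof of (3).** Take a multiplier strategy with budget $B$, and let

$$
x_k=B-\sum_{i=1}^k\mathrm{TV}(\lambda_{i-1},\lambda_i)\ge0,
\qquad
\Psi_k=\Psi(h_k,\lambda_k,x_k).
$$

Apply (8) and (10) under the integrals, and then Lemma 3 at $h_{k+1}$. This gives

$$
\Psi_k\le(1-\gamma)\Big(D\sum_j\lambda_k(j)\rho(h_k,j)+3\Big)+\gamma\,\mathbf E(\Psi_{k+1}\mid h_k).
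$$

Since $\Psi_k$ is bounded, $\Psi_0\le D\,\mathcal L(\pi,\lambda)+3$.

The integrals in $\Psi_0$ have total weight $D+3$, and $\lfloor y\rfloor\le B+D+1$ almost everywhere in them. Hence

$$
(D+3)\inf_{\sigma\in\Sigma_{B+D+1}}\mathcal L(\pi,\sigma)\le\Psi_0\le D\,\mathcal L(\pi,\lambda)+3.
$$

Take the infimum over $\lambda$ and the supremum over $\pi$ to obtain (3).

**Proof of (a).** If $\lambda$ has budget $m$ and $B\le m$, then $(B/m)\lambda_k+(1-B/m)\lambda_0$ has budget $B$. Therefore

$$
\hat v_B\le\hat v_m+1-B/m.
\tag{11}
$$

For $m\ge3$, take $D+1=\lfloor\sqrt{3m}\rfloor$ and $B=m-D-1$. Then (3) and (11) give

$$
v_m-\hat v_m\le\frac{D+1}m+\frac3{D+3}\le2\sqrt{3/m}\le\frac4{\sqrt m}.
$$

For $m\le2$, the claimed bound exceeds 1.

**Proof of (b).** See Section 5.2.

**Proof of (c).** Take a multiplier strategy with budget $m-1$. Let $\theta=\lambda_0(1)$, let $u$ be $\theta$ plus the cumulative increase of $\lambda_k(1)$, and let $d$ be its cumulative decrease. Then $0\le u-d\le1$ and $u+d\le\theta+m-1$. Hence

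$$
u\le(m+\theta)/2,\qquad d\le(m-1+\theta)/2.
$$

These inequalities imply (1) for either parity of $m$, so we have a plan with the same payoff. By (5) and (11), $v_m\le\hat v_{m-1}\le\hat v_m+1/m$. ∎

## Appendix D. Proof of Theorem 4

### D.1 Algorithms

It suffices to approximate $v_m$ within a universal constant times $\varepsilon$. Put $T=\lceil H\ln(1/\varepsilon)\rceil$, and assume $m\le T$ by (F1). The case $J=2$ follows by iterating (2).

*General games.* A *mode* $(j,l)$ records the current objective and a switch count $l\le m$. There are $n=J(m+1)$ modes. A mode may stay where it is, or pass from $(j,l)$ to $(j',l+1)$.

Let $Z$ be the simplex on modes, and let $Z^0$ consist of the distributions supported on $l=0$. Allow $z\to z'$ if a flow along the permitted transitions carries $z$ to $z'$.

Every strategy in $\Sigma_m$ gives a plan. Conversely, the flows of a plan define transition kernels on modes, where a mode of mass zero stays put. Sampling from these kernels gives a random strategy in $\Sigma_m$ whose mode at each history has the prescribed law. By Lemma 1(i), $v_m=\min_{z\in Z^0}F^\star(s_0,z)$.

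Let $Y$ consist of the distributions whose entries are multiples of $1/N$. To round a plan, first round its starting point within its support. At each later step, split the rounded mass of each mode according to the original kernel. Round the parts up or down to multiples of $1/N$, preserving their sum.

Kernels do not increase $\ell_1$ distances, and each rounding adds at most $n^2/N$. The error at time $k$ is thus at most $(k+1)n^2/N$, and every payoff changes by at most $Hn^2/N$. With $N=\lceil Hn^2/\varepsilon\rceil$, Lemma 1(ii) shows that $T$ iterations of (2) on $Y$ approximate $v_m$ within $2\varepsilon$.

Points of $Y$ have polynomial length, and moves can be checked by linear programming. Depth-first evaluation of the $T$ iterations therefore uses polynomial space. If $J$ and $m$ are fixed, then $|Y|\le(N+1)^n$ is polynomial, and tabulation takes polynomial time.

*Fixed $J$ and $\varepsilon$.* If $m\le\varepsilon^{-2}$, use the preceding algorithm. Otherwise, by Theorem 3(a), it suffices to approximate $\hat v_m$.

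The multiplier game with budget $B$ fits Lemma 1, with $Z=\Delta_J\times[0,B]$, starting points $(\lambda,B)$, and moves

$$
(\lambda,b)\to(\lambda',b')\quad\text{if}\quad b'\le b-\mathrm{TV}(\lambda,\lambda').
$$

Let $w$ be the value given by (2) for $B=m+1$ on the grid of mesh $1/N$, where $N=\lceil2JT/\varepsilon\rceil$. This grid has polynomial size, and $w\ge\hat v_{m+1}$.

Take an optimal plan for budget $m$. Round its multipliers to the grid up to time $T$, with error at most $J/N$ each, and freeze it afterwards. Its variation grows by at most $2JT/N\le1$, and its payoffs change by at most $2\varepsilon$. Together with (11), this gives

$$
\hat v_m-\frac1{m+1}\le w\le\hat v_m+2\varepsilon.
$$

This proves (a) and membership in PSPACE.

### D.2 The Underlying Process for Hardness

We reduce from stochastic satisfiability with a gap. The input is a CNF formula with $n$ variables and $M$ clauses. The variables are assigned in order, each either by a player who sees the earlier values or by a fair coin. It is PSPACE-hard to distinguish the following cases:

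- **Yes:** the player can satisfy the formula with probability 1.
- **No:** every strategy satisfies it with probability at most $1/2$.

This follows from the public-coin protocol with perfect completeness of Shamir (1992), by encoding the verifier's final test as a CNF whose auxiliary variables the player assigns last. See also Condon et al. (1997).

Consider the following process. For each variable in turn, the agent or the coin assigns it. The process then visits a state $f_\ell$, where $\ell$ is the literal of that variable which has become false. After the last variable, a uniformly random clause is drawn, and the agent names one of its literals, $\ell^*$.

In the Yes case, the agent can ensure that $\ell^*$ is true. In the No case, under every policy, $\ell^*$ is false with probability at least $1/(2M)$. Hence, for every policy, some variable $i$ satisfies

$$
\mathbf{Pr}(\ell^*\text{ is the false literal of variable }i)\ge\frac1{2nM}.
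\tag{12}
$$

Both reductions use undiscounted rewards of polynomial size over polynomially many steps. By (F3), an inverse-polynomial gap suffices.

### D.3 Three Objectives

We describe the opponent's *gains*, which are the negatives of the rewards. Objective 3 always gains 0.

An *offer of weight $w\ge3$* is a deterministic path of $w-1$ states. Its designated objective alternates between 1 and 2. The designated objective gains $3/2$ at the first and last states, and 1 at the others. At every other state-objective pair before the process stops, objectives 1 and 2 gain $-K$. Here $K$ is twice the maximum length of the process.

Set $m=12n+6$. Give the $2n$ literals distinct weights $w_\ell\in\{4n+3,\dots,6n+2\}$, so that

$$
m/3<w_\ell<m/2.
$$

Modify the underlying process as follows.

1. Replace each state $f_\ell$ by a *large* offer of weight $m-w_\ell$.
2. After $\ell^*$ is named, pass through one *small* offer of weight $w_\ell$ for every literal $\ell$.
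3. In the small offer for $\ell^*$, add a bonus of $1/4$ to the designated gain at the first state.
4. Put a state belonging to no offer before and after every offer.

The states in the final part record $\ell^*$. The whole process has polynomial size.

*Yes case.* Let the agent ensure that $\ell^*$ is true. We show that the opponent gains at most $m$ on every path.

If it ever incurs $-K$, its total gain is at most 0. Otherwise it holds objective 3 outside the offers, and its use of objectives 1 and 2 consists of maximal runs of designated objectives. A run of length $t$ uses $t+1$ switches, and different runs use different switches. Without the bonus, the run gains $t+1$ if it covers a whole offer, and at most $t+1/2$ otherwise.

A total gain above $m$ therefore requires that every run covers a whole offer, that the weights of these offers sum to exactly $m$, and that one of them is the small offer for $\ell^*$. The remaining offers must then have total weight

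$$
m-w_{\ell^*}\in(m/2,\ 2m/3).
$$

One small offer weighs too little, and any two offers weigh too much. So the remainder is a single large offer, necessarily the one for $\ell^*$. That offer occurs only when $\ell^*$ is false, a contradiction.

*No case.* Given a policy, choose $i$ as in (12), and let $\ell$ be the false literal of variable $i$. The opponent covers the large and small offers for $\ell$, and holds objective 3 elsewhere. It uses exactly $m$ switches. It gains $m$, plus $1/4$ when $\ell=\ell^*$. Its expected gain is at least $m+1/(8nM)$.

This proves (b) for $J=3$. Duplicating an objective gives every larger $J$.

### D.4 A Fixed Number of Switches

Fix $m\ge1$. Use two idle objectives and one objective for each literal. In the underlying process, objective $\ell$ has reward $-1$ at $f_\ell$. When $\ell^*$ is named, it has reward 1 if $\ell\ne\ell^*$. All other rewards there are 0.

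Prepend a path of $m$ states. At each of them, one idle objective has reward 0 and every other objective has reward $n$. The idle objective with reward 0 alternates along the path.

*Yes case.* Let $\ell^*$ always be true. The negative rewards on any path total at least $-n$, so an opponent who incurs a reward $n$ in the prefix leaves a nonnegative payoff. Otherwise it uses $m-1$ switches in the prefix and has one left. The payoff can then be negative only if the opponent holds some objective $\ell$ at $f_\ell$. In that case $\ell$ is false, so $\ell\ne\ell^*$. The opponent must keep $\ell$ to the end, where the reward 1 cancels the loss. The value is therefore at least 0.

*No case.* Given a policy, choose $i$ as in (12). The opponent follows the prefix and makes its last switch to the false literal $\ell$ of variable $i$ on reaching $f_\ell$. The payoff is $-1$ if $\ell=\ell^*$, and 0 otherwise. The value is therefore at most $-1/(2nM)$.

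This proves (c). ∎
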